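\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\av}{\bm{a}}
\newcommand{\Sp}{\mathsf{S}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{\texttt{t-Lattice}: A Corrected Least Squares Algorithm with Exactly\\ Independent $t$-Ratios at All Lags of Gaussian White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint distribution of all over-fitted coefficients of an autoregression. We first correct the least squares normal equations of order $k$ by an explicit function of the first $2k$ observations. For Gaussian white noise and every sample size $n$, the $t$-ratios of the last coefficients at all orders $k<n/2$ are then exactly independent, and exactly Student with $n-2k$ degrees of freedom. They have optimal local power against a lag-$k$ coefficient whenever $k=o(n)$. For a causal Gaussian $\mathtt{AR}(p)$ model with a known fixed bound on $p$, we prepend a fixed number of random backcasts. The same law then holds at all orders above $p$: exactly if the backcasts use the true parameters, and within $O(n^{-1/2})$ in total variation if they use estimates. As applications, we obtain an order selection algorithm with explicit over-fitting probabilities, and we show that Durbin's estimator of an invertible Gaussian \texttt{MA} model, built from the corrected partial autocorrelations, is efficient for every long order between $C\log n$ and $o(n)$. A randomized correction gives an exact law for vector Gaussian white noise.
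\end{abstract}

\section{Introduction}

\emph{Autoregressive} (\texttt{AR}) models are the simplest models for a dependent series, and they are the usual first step towards \emph{moving average} (\texttt{MA}) and mixed models \cite{BoxJenkins}. Their order is chosen by fitting too many lags and asking whether the surplus coefficients differ from zero. The plot of the \emph{partial autocorrelation function} ($\mathsf{PACF}$) and the information criteria both work in this way.

Eshragh, Livingston, McCarthy McCann and Yerbury \cite{Rollage} proposed to use all the over-fitted coefficients together. They found the limit law of an average of these coefficients at a fixed order, and their \texttt{Rollage} algorithm combines such averages over many orders. They also asked how long the autoregression in Durbin's method \cite{Durbin} should be. To calibrate a rule of this kind, or to answer that question, one needs the \emph{joint} law of a large number of nested fits.

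For a Gaussian regression on fixed regressors this law is classical. The $t$-ratios of successively added superfluous regressors are independent Student variables, which gives exact procedures for choosing the size of the model \cite{Anderson62}. With lagged responses as regressors, the same theory holds only in the limit \cite{MannWald}. Even for white noise and one lag, the exact law of the circular serial correlation is a piecewise expression \cite{Anderson42}. Dixon \cite{Dixon} and Leipnik \cite{Leipnik} replaced it by a smooth approximation, and Daniels \cite{Daniels} showed that a fixed number of circular partial correlations are approximately independent with beta-type densities. Exact Student tests were obtained by Ogawara \cite{Ogawara} and Hannan \cite{Hannan} by conditioning on at least half of the observations; see also \cite{DufourTorres}.

When the fitted order $m$ grows, the standard results keep it below $\sqrt n$. Berk \cite{Berk} assumes $m^3/n\to0$, and Bhansali \cite{Bhansali} analyzes Durbin's estimator under conditions of that type. The forecast error formula of Ing and Wei \cite{IngWei} and the simultaneous bands of Jirak \cite{Jirak} allow $m=O(n^\delta)$ with $\delta<1/2$. For orders comparable with $n$, practice relies on formulas fitted to simulations \cite{BroersenWensink}.

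This paper shows that a small change in the way least squares treats the \emph{start} of the sample restores the classical theory. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item For Gaussian white noise, the corrected $t$-ratios at all orders $k<n/2$ are exactly independent Student variables, with the usual degrees of freedom (Theorem~\ref{thm:exact}). No local power is lost at any lag $k=o(n)$ (Theorem~\ref{thm:power}), and the forecast error has a closed form (Corollary~\ref{cor:forecast}).
\item For a causal Gaussian $\mathtt{AR}(p)$ model with a known fixed bound on $p$, the same law holds at all orders above $p$ after random backcasting. It is exact with the true parameters. With estimated parameters the total variation error is $O(n^{-1/2})$ for all lags jointly (Theorem~\ref{thm:AR}).
\item For an invertible Gaussian \texttt{MA} model, Durbin's estimator built from the corrected $\mathsf{PACF}$ is efficient for any long order between $C\log n$ and $o(n)$, even one chosen from the data (Theorem~\ref{thm:durbin}).
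\item For vector Gaussian white noise, a randomized correction makes the partial correlation matrices exactly independent corners of Haar orthogonal matrices (Theorem~\ref{thm:vector}).
\end{enumerate}
These statements concern the corrected estimator. We do not claim an exact law for ordinary least squares, or exactness when nonzero \texttt{AR} coefficients are unknown.

The recursion that we use is the normalized least squares lattice of Lee, Morf and Friedlander \cite{LMF}. Independent beta-distributed partial correlations are known for unstructured random correlation matrices \cite{Joe} and for the spectral measures of random matrix ensembles \cite{KillipNenciu}. What is new, to our knowledge, is that each section of the lattice maps a product law to a product law, and that a suitable start puts a single time series into this law. The argument is in the spirit of Burke-type theorems for queues in series \cite{OConnellYor}.

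Section~\ref{sec:background} recalls the models and some geometry. Section~\ref{sec:results} defines the correction, states the results and gives the algorithm. Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $G\succ0$ and $G\succeq0$ for positive definiteness and semidefiniteness. Rows and columns are numbered from $0$. Gaussian white noise is a sequence of independent $N(0,\sigma^2)$ variables. We set $\sgn(0)=1$. Positive constants $c,C$ may change from line to line and never depend on $n$.

\section{Background}\label{sec:background}

\subsection{Autoregressive Models}

An $\mathtt{AR}(p)$ model is a stationary solution of
\[
Y_t=\phi_1Y_{t-1}+\cdots+\phi_pY_{t-p}+W_t,
\]
where $W_t$ is Gaussian white noise. It is \emph{causal} if $a(z)=1-\sum_j\phi_jz^j$ has no zero in $|z|\le1$. We write $\av=(1,-\phi_1,\ldots,-\phi_p)\T$, padded with zeros when necessary.

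Given data $x_1,\ldots,x_n$, put $x_t=0$ for $t\le0$ and $\xx_k(t)=(x_t,\ldots,x_{t-k})\T$. The conditional maximum likelihood estimate ($\mathsf{CMLE}$) of order $k$ minimizes $\av\T G\av$ for $G=\sum_{t=k+1}^n\xx_k(t)\xx_k(t)\T$.

More generally, let $G$ be a symmetric matrix of size $k+1$ whose leading and trailing $k\times k$ blocks are positive definite. Write the Schur complement of its middle block, which has indices $1,\ldots,k-1$, as
\begin{equation}\label{eq:schur}
\begin{pmatrix}F&\Delta\\ \Delta&B\end{pmatrix},\qquad\text{and put}\qquad \kappa(G)=\frac{\Delta}{\sqrt{FB}} .
\end{equation}
Then $F,B>0$, and $\kappa(G)$ is an increasing affine function of the corner entry of $G$. We have $G\succeq0$ exactly when $|\kappa|\le1$, and $G\succ0$ exactly when $|\kappa|<1$. The minimum of $\av\T G\av$ is $F(1-\kappa^2)$, and the last fitted coefficient is $\Delta/B$. There are $n-k$ equations and $k$ coefficients, so the usual $t$-ratio of the last coefficient is
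\begin{equation}\label{eq:tratio}
\sqrt{n-2k}\;\kappa\big/\sqrt{1-\kappa^2}.
\end{equation}

\subsection{Partial Correlations and the Sphere}

For vectors in a Euclidean space, $\rho(u,w\mid\mathcal A)$ denotes the cosine of the angle between $u$ and $w$ after both are projected orthogonally to the vectors in $\mathcal A$. If $X_0,\ldots,X_k$ have Gram matrix $G$, then $\kappa(G)=\rho(X_0,X_k\mid X_1,\ldots,X_{k-1})$. For unit vectors, Yule's identity reads
\begin{equation}\label{eq:yule}
\rho(u,w\mid e)=\frac{\langle u,w\rangle-\langle u,e\rangle\langle w,e\rangle}{\sqrt{1-\langle u,e\rangle^2}\sqrt{1-\langle w,e\rangle^2}} .
\end{equation}

Let $\Sp_d$ be the law of one coordinate of a uniform point $w$ on the unit sphere of $\R^d$. Thus $\Sp_1$ is a fair sign, and for $d>1$ the density is
\begin{equation}\label{eq:Sd}
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,(1-u^2)^{(d-3)/2},\qquad |u|<1 .
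\end{equation}
We use the following standard facts, for $d\ge2$ and $U\sim\Sp_d$. The variables $w_1\sim\Sp_d$ and $w_2/\sqrt{1-w_1^2}\sim\Sp_{d-1}$ are independent. The ratio $\sqrt{d-1}\,U/\sqrt{1-U^2}$ has the Student law $t_{d-1}$. If $V\sim\chi^2_d$ is independent of $U$, then $V(1-U^2)\sim\chi^2_{d-1}$. Finally, $\Ex U^2=1/d$, $\Ex U^4\le3/d^2$, and $\Ex[U^2/(1-U^2)]=1/(d-3)$ for $d\ge4$.

\subsection{Moving Average Models}

An $\mathtt{MA}(q)$ model is $Y_t=W_t+\theta_1W_{t-1}+\cdots+\theta_qW_{t-q}$. It is \emph{invertible} if $\theta(z)=1+\sum_j\theta_jz^j$ has no zero in $|z|\le1$. The Fisher information for $\bm\theta=(\theta_1,\ldots,\theta_q)\T$ is
\[
\mathcal I_{ij}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos((i-j)\omega)}{|\theta(e^{\mathrm i\omega})|^2}\,d\omega,\qquad 1\le i,j\le q .
\]
Estimated partial autocorrelations $\kappa_1,\kappa_2,\ldots$ give long autoregressions through Levinson's recursion,
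\begin{equation}\label{eq:levinson}
\Phi_0=1,\qquad \Phi_k(z)=\Phi_{k-1}(z)-\kappa_kz^k\Phi_{k-1}(1/z).
\end{equation}
Durbin's estimator \cite{Durbin} with long order $m$ is
\begin{equation}\label{eq:durbin}
\hat{\bm\theta}^{(m)}=\arg\min_{\bm v\in\R^q}\int_{-\pi}^{\pi}\Big|\Big(1+\sum_{j=1}^qv_je^{\mathrm ij\omega}\Big)\Phi_m(e^{\mathrm i\omega})\Big|^2d\omega .
\end{equation}
This is the original form of the method. The form used in \cite{Rollage}, which regresses on residuals, is not treated here.

\section{Theoretical Results}\label{sec:results}

\subsection{Corrected Least Squares}

The $\mathsf{CMLE}$ of order $k$ fits $2k$ observations perfectly. Padding the data with zeros gives normal equations with a convenient shift structure, but destroys this perfect fit. Our correction has both properties.

\begin{definition}[Corrected Gram Matrices]\label{def:G}
Put $\tau_0=0$ and
\[
G_k(t)=\sum_{s=1}^t\xx_k(s)\xx_k(s)\T+\big(\tau_{|i-j|}\big)_{0\le i,j\le k}.
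\]
For $k\ge1$ and $t\ge2k$, let $\kappa_k(t)=\kappa(G_k(t))$. For $k\ge0$ and $t\ge2k+1$, take vectors $X_0,\ldots,X_k$ with Gram matrix $G_k(t)$ and a unit vector $e$ with $\langle X_i,e\rangle=x_{t-i}$, and let
\[
f_k(t)=\rho(X_0,e\mid X_1,\ldots,X_k),\qquad b_k(t)=\rho(X_k,e\mid X_0,\ldots,X_{k-1}).
\]
The \emph{start-up corrections} $\tau_1,\tau_2,\ldots$ are determined successively by
\begin{equation}\label{eq:start}
\kappa_k(2k)=\sgn\big(f_{k-1}(2k)\big)\,b_{k-1}(2k-1).
\end{equation}
The \emph{corrected estimate} of order $k$ minimizes $\av\T G_k(n)\av$. Its $t$-ratio $T_k$ is \eqref{eq:tratio} with $\kappa=\kappa_k(n)$.
\end{definition}

The numbers $f_k(t)$ and $b_k(t)$ are normalized forward and backward residuals. The right side of \eqref{eq:start} turns out to be $\pm1$.

\begin{proposition}[Basic Properties]\label{pro:basic}
For Lebesgue-almost every data vector, Definition~\ref{def:G} is well posed, and the following hold for $1\le k\le n/2$.
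\begin{enumerate}[label=(\alph*)]
\item $\tau_k$ depends only on $x_1,\ldots,x_{2k}$. The matrix $G_k(2k)$ is positive semidefinite of rank $k$, and $G_k(t)\succ0$ for $t>2k$.
\item $\big\|G_k(n)-\sum_{t=k+1}^n\xx_k(t)\xx_k(t)\T\big\|\le(k+1)\sum_{t\le2k}x_t^2$.
\item $f_0(t)=b_0(t)=x_t/\sqrt{G_0(t)}$. For $t>2k$, with $f=f_{k-1}(t)$ and $b=b_{k-1}(t-1)$,
\begin{equation}\label{eq:lattice}
\begin{gathered}
\kappa_k(t)=fb+\kappa_k(t-1)\sqrt{1-f^2}\sqrt{1-b^2},\\
f_k(t)=\frac{f-\kappa_k(t)b}{\sqrt{1-\kappa_k(t)^2}\sqrt{1-b^2}},\qquad
b_k(t)=\frac{b-\kappa_k(t)f}{\sqrt{1-\kappa_k(t)^2}\sqrt{1-f^2}}.
\end{gathered}
\end{equation}
\end{enumerate}
\end{proposition}

By (a), the correction amounts to replacing the first $k$ of the $n-k$ regression equations and keeping the others. By (b), for any of the stationary models above and fixed $k$, the corrected estimate differs from the $\mathsf{CMLE}$ by $O(1/n)$ almost surely.

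\begin{example}
At lag one, only the product $x_1x_2$ in the numerator changes:
\[
\kappa_1(n)=\frac{x_1\sgn(x_2)\sqrt{x_1^2+x_2^2}+\sum_{t=3}^nx_tx_{t-1}}{\sqrt{\sum_{t=1}^nx_t^2}\,\sqrt{\sum_{t=1}^{n-1}x_t^2}} .
\]
\end{example}

Our main result describes the list
\[
L(t)=\big(G_0(t),\,b_0(t),\,\kappa_1(t),\,b_1(t),\,\kappa_2(t),\ldots\big),
\]
continued as far as its entries are defined. It has $t+1$ entries.

\begin{theorem}[Exact Joint Distribution]\label{thm:exact}
Let $x_1,\ldots,x_n$ be Gaussian white noise. The entries of $L(n)$ are independent, with laws
\[
G_0(n)\sim\sigma^2\chi^2_n,\qquad b_k(n)\sim\Sp_{n-2k},\qquad \kappa_k(n)\sim\Sp_{n-2k+1}.
\]
In particular, the $t$-ratios $T_k$, $1\le k<n/2$, are independent, and $T_k\sim t_{n-2k}$.
\end{theorem}

The theorem applies to any residuals that are exactly Gaussian white noise. Examples are the recursive residuals of a Gaussian regression on fixed regressors, which covers an unknown mean. The variance $1/(n+1-2k)$ of $\kappa_k(n)$ may be compared with the value $1/(n+2-2k)$ that Broersen and Wensink \cite{BroersenWensink} fitted to simulations of ordinary least squares.

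Proposition~\ref{pro:basic}(b) says little about high orders. The next result shows that $T_k$ still measures dependence at lag $k$ there.

\begin{theorem}[Local Power]\label{thm:power}
Let $k=o(n)$. For Gaussian white noise,
\[
T_k=\frac1{\sigma^2\sqrt n}\sum_{t=k+1}^nx_tx_{t-k}+O_P\big(\sqrt{k/n}\big).
\]
If instead $x_t=\eta n^{-1/2}x_{t-k}+W_t$, with zero initial values and fixed $\eta$, then $T_k\Rightarrow N(\eta,1)$. The one-sided test based on $T_k$ thus has the limiting power of the Neyman--Pearson test.
\end{theorem}

\begin{corollary}[Exact Forecast Error]\label{cor:forecast}
Let $x_t$ be Gaussian white noise, and let $\hat x_{n+1}$ be the one-step forecast from the corrected estimate of order $m\le n/2-1$. Then
\[
\Ex(x_{n+1}-\hat x_{n+1})^2=\sigma^2+n\sigma^2\Big(\prod_{k=1}^m\frac{(n-2k)^2}{(n-2k)^2-1}-1\Big).
\]
If $m/n\to\alpha<1/2$, this tends to $\sigma^2(1-\alpha)/(1-2\alpha)$.
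\end{corollary}

\subsection{\texttt{t-Lattice} Algorithm for Fitting \texttt{AR} Models}

For a dependent series, the first few values must be matched to the correction. We do this by a random version of the backcasting of Box and Jenkins \cite{BoxJenkins}.

\begin{definition}[Backcasts]\label{def:back}
Let $Y_1,\ldots,Y_n$ be observed, let $1\le h<n$, and take parameters $(\phi_1,\ldots,\phi_h,\sigma^2)$ of a causal model. Put $N=n+h$ and $x_{h+t}=Y_t$. Given the data, draw $x_1,\ldots,x_h$ from the density proportional to
\[
\exp\big(-\av\T G_h(2h)\av/(2\sigma^2)\big).
\]
\end{definition}

By Lemma~\ref{lem:coercive}, this density has a Gaussian envelope, so it can be sampled by rejection.

\begin{theorem}[Over-Fitted Coefficients of an \texttt{AR} Model]\label{thm:AR}
Let $Y_t$ be a causal Gaussian $\mathtt{AR}(p)$ model, and fix $h\ge\max(p,1)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the backcasts use the true parameters. Then the entries $b_p(N),\kappa_{p+1}(N),\ldots$ of $L(N)$ are independent, with the laws in Theorem~\ref{thm:exact} for sample size $N$. They are also independent of $G_p(N)$ and of the last $p$ observations. In particular, $T_k\sim t_{N-2k}$ independently for $p<k<N/2$.
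\item Suppose that the backcasts use the Yule--Walker estimates of order $h$. Then the law of $L(N)$ is within $C/\sqrt n$ in total variation of its law in (a). The constant depends only on the model and on $h$.
\end{enumerate}
\end{theorem}

Every corrected coefficient at every order is an explicit function of $L(N)$, by Lemma~\ref{lem:recon}. So part (a) also gives the joint conditional law of all the rolling averages of \cite{Rollage}, computed from corrected fits, given $G_p(N)$ and the last $p$ observations. That law involves no unknown parameter.

Algorithm~\ref{alg} combines Theorem~\ref{thm:AR} with the sequential testing rule of Anderson \cite{Anderson62}. After the backcasts, it needs one pass over the data, $O(n\bar p)$ operations and $O(\bar p)$ memory.

\begin{algorithm}[ht]
\caption{\texttt{t-Lattice}: An Algorithm for \texttt{AR} Order Selection}\label{alg}
\begin{algorithmic}
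\STATE \textbf{Input:} Data $Y_1,\ldots,Y_n$; a number $h$ of backcasts; a largest lag $\bar p<(n+h)/2$; levels $\alpha_1,\ldots,\alpha_{\bar p}$.
\STATE \emph{Step 1.} Form $x_1,\ldots,x_N$ as in Definition~\ref{def:back}, using the Yule--Walker estimates;
\FOR{$t=1,\ldots,N$}
\STATE \emph{Step 2.} Update $G_0(t)$ and set $f_0(t)=b_0(t)=x_t/\sqrt{G_0(t)}$;
\STATE \emph{Step 3.} For $k=1,\ldots,\min(\bar p,\lfloor t/2\rfloor)$, apply \eqref{eq:start} if $t=2k$ and \eqref{eq:lattice} otherwise;
\ENDFOR
\STATE \emph{Step 4.} Let $\hat p$ be the largest $k$ for which $|T_k|$ exceeds the upper $\alpha_k/2$ quantile of $t_{N-2k}$, or $0$ if there is none;
\STATE \textbf{Output:} The order $\hat p$ and the partial autocorrelations $\kappa_1(N),\ldots,\kappa_{\bar p}(N)$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Probability of Over-Fitting]\label{cor:order}
Under the assumptions of Theorem~\ref{thm:AR}, uniformly in $\bar p$ and in the levels,
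\[
\Pr(\hat p>p)=1-\prod_{k=p+1}^{\bar p}(1-\alpha_k)+O(n^{-1/2}).
\]
For Gaussian white noise with no backcasts, the error term is zero.
\end{corollary}

This is immediate from Theorems~\ref{thm:exact} and \ref{thm:AR}. If $\phi_p\ne0$, $\bar p\ge p$ and $\alpha_p>0$ is fixed, then also $\Pr(\hat p<p)\to0$, by Proposition~\ref{pro:basic}(b).

\subsection{\texttt{t-Lattice} Algorithm for Fitting \texttt{MA} Models}

For Durbin's method no backcasts are needed.

\begin{theorem}[Admissible Long Orders]\label{thm:durbin}
Let $Y_t$ be an invertible Gaussian $\mathtt{MA}(q)$ model. Put $x_t=Y_t$, and use $\kappa_k=\kappa_k(n)$ in \eqref{eq:levinson} and \eqref{eq:durbin}. There is a constant $C_\theta$ with the following property. For every deterministic $M=o(n)$ and every order $m\in[C_\theta\log n,M]$, which may depend on the data,
\[
\sqrt n\,\big(\hat{\bm\theta}^{(m)}-\bm\theta\big)\Rightarrow N(\bm0,\mathcal I^{-1}).
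\]
\end{theorem}

Within this range, therefore, the criterion that selects the long order has no first-order effect on accuracy.

\subsection{Vector Time Series}

Now let $x_t\in\R^r$. Define $G_k(t)$ as before, with the block Toeplitz correction $(\tau_{j-i})$, where $\tau_0=0$ and $\tau_{-k}=\tau_k\T$. In \eqref{eq:schur}, $F$, $B$ and the upper right entry $\Delta$ become $r\times r$ blocks. The partial correlation matrix is $K_k(t)=F^{-1/2}\Delta B^{-1/2}$. Let $O_1,O_2,\ldots$ be independent Haar orthogonal $r\times r$ matrices, independent of the data. In place of \eqref{eq:start}, choose $\tau_k$ so that $K_k(k(r+1))=O_k$.

\begin{theorem}[Exact Joint Distribution, Vector Case]\label{thm:vector}
Let $x_1,\ldots,x_n$ be independent $N(\bm0,\Sigma)$ vectors with $\Sigma\succ0$. The matrices $K_k(n)$, $1\le k\le n/(r+1)$, are independent. Each $K_k(n)$ has the law of an $r\times r$ corner of a Haar orthogonal matrix of size $n-k-(k-1)r$.
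\end{theorem}

The partial canonical correlations at lag $k$ therefore have their null law from classical multivariate regression. For example, if $n-k-kr\ge r$, then $\det(I-K_k\T K_k)$ has Wilks' distribution with $n-k-kr$ error degrees of freedom.

\section{Conclusion}\label{sec:conclusion}

We have corrected the start of the least squares equations so that, for Gaussian white noise, nested autoregressions have the independent Student ratios of classical regression. This holds at every sample size and at every order that can be fitted. The law carries over to causal Gaussian \texttt{AR} models through backcasting, and it gives a wide range of admissible orders for Durbin's estimator. It remains open whether the total variation approximation holds without backcasts, for non-Gaussian innovations, or uniformly as the roots approach the unit circle.

\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

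\subsection{Proof of Proposition~\ref{pro:basic}}

Two facts follow directly from Definition~\ref{def:G}.
\begin{itemize}
\item[(S)] The leading and trailing $k\times k$ blocks of $G_k(t)$ are $G_{k-1}(t)$ and $G_{k-1}(t-1)$.
\item[(T)] $G_k(t)=G_k(t-1)+\xx_k(t)\xx_k(t)\T$. Hence the vectors $X_i$ and $e$ exist whenever $G_k(t-1)\succeq0$, and the projections of the $X_i$ orthogonal to $e$ have Gram matrix $G_k(t-1)$.
\end{itemize}

\begin{proof}
(a) We use induction on $k$. We have $G_0(0)=0$, $G_0(t)>0$ for $t\ge1$, and $b_0(1)=\pm1$. Suppose that $G_{k-1}(t)\succ0$ for $t\ge2k-1$ and that $b_{k-1}(2k-1)=\pm1$.

By (S), $\kappa_k(2k)$ is an increasing affine function of $\tau_k$. So \eqref{eq:start} has a unique solution, which depends only on $x_1,\ldots,x_{2k}$ and makes $G_k(2k)$ positive semidefinite of rank $k$. The null vector of $G_k(2k)$ has a nonzero first entry, because the trailing block is positive definite. It is therefore orthogonal to $\xx_k(2k+1)$ for only one value of $x_{2k+1}$. By (T), $G_k(t)\succ0$ for $t>2k$ almost everywhere.

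For such $t$, the families $(X_0,\ldots,X_{k-1},e)$ and $(X_1,\ldots,X_k,e)$ are linearly independent, since $G_{k-1}(t-1)\succ0$ and $G_{k-1}(t-2)\succ0$. Thus $f_k(t)$ and $b_k(t)$ are defined. At $t=2k+1$ the family $(X_0,\ldots,X_k,e)$ is dependent, so $b_k(2k+1)=\pm1$.

(b) The difference is $G_k(2k)-\sum_{t=k+1}^{2k}\xx_k(t)\xx_k(t)\T$. Both terms are positive semidefinite, with trace at most $(k+1)\sum_{t\le2k}x_t^2$.

(c) Project $X_0,X_k,e$ orthogonally to $X_1,\ldots,X_{k-1}$ and normalize, to get $u,w,e'$. By (S) and (T),
\begin{gather*}
\langle u,e'\rangle=f,\qquad \langle w,e'\rangle=b,\qquad \langle u,w\rangle=\kappa_k(t),\\
\rho(u,w\mid e')=\kappa_k(t-1),\qquad \rho(u,e'\mid w)=f_k(t),\qquad \rho(w,e'\mid u)=b_k(t).
\end{gather*}
The first three numbers lie in $(-1,1)$, by the proof of (a). Now apply \eqref{eq:yule} three times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

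The key is that a lattice section exchanges two laws, whatever its forward input is.

\begin{lemma}[Exchange]\label{lem:exchange}
Fix $f\in(-1,1)$ and an integer $d\ge2$. Let $b\sim\Sp_d$ and $\kappa\sim\Sp_{d-1}$ be independent. Then
\[
\kappa'=fb+\kappa\sqrt{1-f^2}\sqrt{1-b^2}\qquad\text{and}\qquad b'=\frac{b-\kappa'f}{\sqrt{1-\kappa'^2}\sqrt{1-f^2}}
\]
are independent, with $\kappa'\sim\Sp_d$ and $b'\sim\Sp_{d-1}$.
\end{lemma}

\begin{proof}
Fix unit vectors $u,e\in\R^d$ with $\langle u,e\rangle=f$, and let $w$ be uniform on the sphere. In an orthonormal basis that starts with $e$ and the normalized projection of $u$ orthogonal to $e$, the pair $(\langle w,e\rangle,\rho(u,w\mid e))$ is $(w_1,w_2/\sqrt{1-w_1^2})$. So we may take it to be $(b,\kappa)$. By \eqref{eq:yule}, we then have $(\kappa',b')=(\langle w,u\rangle,\rho(w,e\mid u))$. This is the same pair with the roles of $u$ and $e$ interchanged.
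\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We prove the claim for $L(t)$ by induction on $t$. It holds for $L(1)=(x_1^2,\sgn x_1)$. Assume it for $L(t-1)$, which is independent of $x_t$. The variables $G_0(t)$ and $b_0(t)=x_t/\sqrt{G_0(t)}$ are independent with the stated laws, by the polar decomposition of a Gaussian vector.

For $1\le k\le t/2$, let $\mathcal H_k$ be generated by $x_t$ and the entries of $L(t-1)$ that precede $b_{k-1}(t-1)$. By \eqref{eq:lattice} and induction on $k$, the variable $f_{k-1}(t)$ and all entries of $L(t)$ that precede $\kappa_k(t)$ are $\mathcal H_k$-measurable.

Let $t>2k$ and $d=t-2k+1$. The pair $(b_{k-1}(t-1),\kappa_k(t-1))$ is independent of $\mathcal H_k$ and has law $\Sp_d\otimes\Sp_{d-1}$. By Lemma~\ref{lem:exchange}, the conditional law of $(\kappa_k(t),b_k(t))$ given $\mathcal H_k$ is $\Sp_d\otimes\Sp_{d-1}$.

Let $t=2k$. Then $b_{k-1}(t-1)$ is a fair sign independent of $\mathcal H_k$, and by \eqref{eq:start} so is $\kappa_k(t)$.

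In both cases the new entries have the stated laws and are independent of all earlier entries of $L(t)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:forecast}}

\begin{lemma}[Reconstruction]\label{lem:recon}
Let $t\ge2k\ge2$, and omit the argument $t$ from the entries of $L(t)$.
\begin{enumerate}[label=(\alph*)]
\item The entries before $\kappa_k$ determine $\xx_{k-1}(t)$ and all of $G_k(t)$ except its corner entry. The pair $\big(G_k(t)/G_0,\ \xx_{k-1}(t)/\sqrt{G_0}\big)$ is a bounded continuous function of $(b_0,\kappa_1,\ldots,b_{k-1},\kappa_k)\in(-1,1)^{2k-1}\times[-1,1]$, and this function does not depend on $t$.
\item For the matrix $G_k(t)$, the quantities in \eqref{eq:schur} satisfy
\[
F=G_0\prod_{j=1}^{k-1}(1-\kappa_j^2),\qquad \frac BF=\frac{\det G_{k-1}(t-1)}{\det G_{k-1}(t)}=\prod_{j=0}^{k-1}(1-b_j^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
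(a) Suppose that $G_{k-1}(t)$ and $\xx_{k-2}(t)$ are known. Then $b_{k-1}$ is a known increasing affine function of $x_{t-k+1}$, so it gives $\xx_{k-1}(t)$. By (T) we get $G_{k-1}(t-1)$, and by (S) all of $G_k(t)$ except the corner. The corner is given by $\kappa_k$. These steps are continuous, commute with scaling and do not involve $t$. The entries of $G_k(t)\succeq0$ are at most $G_0$ in modulus, since its diagonal entries are.

(b) The number $F$ is the squared distance from $X_0$ to the span of $X_1,\ldots,X_{k-1}$. Projecting out one vector at a time gives the first formula. Each of $F$ and $B$ is the determinant of a $k\times k$ block divided by that of the middle block, which gives the ratio of determinants. By (T), this ratio is the squared distance from $e$ to the span of $X_0,\ldots,X_{k-1}$, and that is the last product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
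Take $\sigma=1$. Let $c(t)=\sum_{s\le t}x_sx_{s-k}+\tau_k$ be the corner entry of $G_k(t)$. After time $2k$, its increments are martingale differences of unit variance. So $\Ex c(t)^2=t+e_k$ for all $t\ge2k$, where $e_k$ does not depend on $t$. We bound $e_k$ by letting $t\to\infty$ with $k$ fixed.

Write $c(t)=\Delta_t+R_t$, with $\Delta_t=\kappa_k(t)\sqrt{FB}$. By Lemma~\ref{lem:recon} and Theorem~\ref{thm:exact}, $\kappa_k(t)$ is independent of $(F,B,R_t)$, so $\Ex c(t)^2=\Ex\Delta_t^2+\Ex R_t^2$. They also give $B\le F\le G_0(t)$ and $B\sim\chi^2_{t-2k+1}$. Hence
\begin{equation}\label{eq:Delta}
t-2k+3\le\Ex\Delta_t^2\le\frac{t(t+2)}{t-2k+1}=t+2k+1+o(1).
\end{equation}
Next, $R_t=\bm u\T H^{-1}\bm v$, where $H$ is the middle block of $G_k(t)$ and $\bm u,\bm v$ are the middle parts of its first and last columns. As $t\to\infty$, the central limit theorem gives $R_t\Rightarrow\sum_{j=1}^{k-1}Z_jZ_{k-j}$, with independent standard normal $Z_j$. The limit has second moment at most $2k$. The second moments converge. Indeed, $\bm u/\sqrt t$ and $\bm v/\sqrt t$ have bounded moments of all orders, $H\succeq tI/2$ except with probability smaller than any power of $1/t$, and always $|R_t|\le G_0(t)$. Therefore $e_k\le4k+1$.

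Now return to finite $t$. By \eqref{eq:Delta}, $\Ex R_n^2\le6k$. Also $\Ex c(2k)^2\le6k+1$, so $\Ex\tau_k^2\le Ck$ with an absolute constant. It follows that $\Delta_n=\sum_tx_tx_{t-k}+O_P(\sqrt k)$. At time $n$, both $F$ and $B$ equal $n+O_P(k+\sqrt n)$. This gives the expansion of $T_k$.

The log-likelihood ratio of the alternative is $\eta S-\eta^2/2+o_P(1)$, where $S=n^{-1/2}\sum_tx_tx_{t-k}$. By the martingale central limit theorem, $S\Rightarrow N(0,1)$. Le Cam's third lemma gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forecast}]
Let $X_0,\ldots,X_m$ have Gram matrix $G_m(n)$, and let $w_1,\ldots,w_m$ be the Gram--Schmidt orthonormalization of $X_1,\ldots,X_m$. Define a linear functional by $\lambda(X_i)=x_{n+1-i}$ for $1\le i\le m$. The forecast is $\lambda$ applied to the projection of $X_0$, that is,
\[
\hat x_{n+1}=\sum_{k=1}^m\kappa_k\Big(G_0\prod_{j=1}^{k-1}(1-\kappa_j^2)\Big)^{1/2}\lambda(w_k).
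\]
By Lemma~\ref{lem:recon}, $\lambda(w_k)$ depends only on the entries of $L(n)$ before $\kappa_k$. By the same lemma and the matrix determinant lemma,
\[
1+\sum_{j\le k}\lambda(w_j)^2=1+\xx_{k-1}(n)\T G_{k-1}(n-1)^{-1}\xx_{k-1}(n)=\prod_{j=0}^{k-1}\frac1{1-b_j^2}.
\]
So $\lambda(w_k)^2=b_{k-1}^2\prod_{j=0}^{k-1}(1-b_j^2)^{-1}$. Put $\nu_k=n-2k$, so that $\kappa_k\sim\Sp_{\nu_k+1}$ and $b_{k-1}\sim\Sp_{\nu_k+2}$. By Theorem~\ref{thm:exact} the terms of the forecast are uncorrelated, and
\[
\Ex\hat x_{n+1}^2=n\sigma^2\sum_{k=1}^m\frac1{\nu_k^2-1}\prod_{j=1}^{k-1}\frac{\nu_j^2}{\nu_j^2-1}.
\]
This sum telescopes to the stated expression. For the limit, use $n\sum_{k\le m}\nu_k^{-2}\to\alpha/(1-2\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:AR}}

We use Carlson's theorem \cite[Section 5.81]{Titchmarsh} in this form: a function that is analytic and polynomially bounded in a closed right half-plane, and that vanishes at all large integers, vanishes identically. We also need three lemmas.

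\begin{lemma}[Coercivity]\label{lem:coercive}
Let $a$ be causal of degree at most $h$, with $1/a(z)=\sum_j\psi_jz^j$. For $t\ge2h$,
\[
\sum_{s\le t}x_s^2\le\Big(\sum_j|\psi_j|\Big)^2\av\T G_h(t)\av .
\]
Moreover, $|\tau_k|\le2\sum_{s\le2k}x_s^2$ for all $k$.
\end{lemma}

\begin{proof}
Let $X_0,\ldots,X_h$ have Gram matrix $G_h(t)$. Since $G_{h-1}(t)\succeq G_{h-1}(t-1)$, the map $X_i\mapsto X_{i+1}$, $i<h$, is a contraction by (S). Compose it with the orthogonal projection onto its domain to get a contraction $S$ of the whole space. Then $\|a(S)X_0\|^2=\av\T G_h(t)\av$ and $X_0=\sum_j\psi_jS^ja(S)X_0$. This proves the first bound. The second holds because the corner entry of $G_k(2k)$ and the sum $\sum_{s\le2k}x_sx_{s-k}$ are both at most $G_0(2k)$ in modulus.
\end{proof}

By Lemma~\ref{lem:coercive}, we can define a law $Q$ as follows. The first $2h$ terms have density proportional to $\exp(-\av\T G_h(2h)\av/(2\sigma^2))$, and later terms follow the \texttt{AR} recursion. By (T), for every $t\ge2h$ the density of $x_1,\ldots,x_t$ under $Q$ is proportional to
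\begin{equation}\label{eq:Q}
\exp\big(-\av\T G_h(t)\av/(2\sigma^2)\big).
\end{equation}

\begin{lemma}[Change of Measure]\label{lem:tilt}
Let $a$ have degree at most $p\le h$, and let $t\ge2h$. Under $Q$, the entries $b_p(t),\kappa_{p+1}(t),\ldots$ have the joint law in Theorem~\ref{thm:exact}, and are independent of the earlier entries of $L(t)$.
\end{lemma}

\begin{proof}
We have $\av\T G_h(t)\av=\av\T G_p(t)\av$. So the density of $Q$ with respect to white noise is a function of $G_p(t)$. By Lemma~\ref{lem:recon}, it depends only on the entries before $b_p(t)$. Now apply Theorem~\ref{thm:exact}.
\end{proof}

The first $h$ terms under $Q$ are not Gaussian in general, but the rest of the series is exactly stationary.

\begin{lemma}[Stationarity]\label{lem:stationary}
Under $Q$, the sequence $x_{h+1},x_{h+2},\ldots$ is the stationary \texttt{AR} model with parameters $(\bm\phi,\sigma^2)$.
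\end{lemma}

\begin{proof}
Take $\sigma=1$ and write $\yy_t=\xx_{h-1}(t)$. Fix a monomial $g$. Let $\mu_t(\bm\phi)=\Ex_Q\,g(\yy_t)$, and let $\mu(\bm\phi)$ be the corresponding stationary moment. A Gaussian law is determined by its moments, so it suffices to show that $\mu_{2h}=\mu$. By Lemma~\ref{lem:coercive}, all these functions are real analytic on the causal region of $\R^h$. That region is connected, so it suffices to compare Taylor coefficients at $\bm\phi=\bm0$.

Let $A$ be the companion matrix. Then $\yy_t$ is $A^{t-2h}\yy_{2h}$ plus independent noise, and the same representation holds in the stationary model. Since $A^h=0$ at $\bm\phi=\bm0$, we get $\mu_t-\mu=O(\|\bm\phi\|^{\lfloor t/h\rfloor-2})$. With $\Ex_0$ denoting expectation under white noise, put
\[
D_t(\bm\phi)=\Ex_0\Big[\big(g(\yy_t)-\mu(\bm\phi)\big)\exp\big(\tfrac12G_0(t)-\tfrac12\av\T G_h(t)\av\big)\Big].
\]
By \eqref{eq:Q}, this is $\mu_t-\mu$ times a positive analytic function. Fix one Taylor coefficient $\delta(t)$ of $D_t$ at $\bm0$. We have shown that $\delta(t)=0$ for all large integers $t$.

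On the other hand, $\delta(t)=\Ex_0\,\Pi(G_h(t),\yy_t)$ for a polynomial $\Pi$ that does not depend on $t$. By Lemma~\ref{lem:recon}(a) and Theorem~\ref{thm:exact}, $\delta(t)$ is a finite sum of terms
\[
\frac{\Gamma((t+j)/2)}{\Gamma(t/2)}\int\beta_j(u_0,\ldots,u_{2h-1})\prod_{i=0}^{2h-1}\Sp_{t-i}(du_i),
\]
where each $\beta_j$ is bounded, continuous and free of $t$. By \eqref{eq:Sd}, this expression is analytic in $\operatorname{Re}t>2h$. By Stirling's formula it is polynomially bounded in $\operatorname{Re}t\ge2h+1$. Carlson's theorem shows that it vanishes identically. As $t\downarrow2h$ it tends to $\delta(2h)$, because $\Sp_d\Rightarrow\Sp_1$ as $d\downarrow1$. Hence $\delta(2h)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AR}]
(a) Under $Q$, the conditional density of $x_1,\ldots,x_h$ given the later terms is the one in Definition~\ref{def:back}. By Lemma~\ref{lem:stationary}, the extended series therefore has law $Q$. Apply Lemmas~\ref{lem:tilt} and \ref{lem:recon}.

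(b) Write $\vartheta=(\bm\phi,\sigma^2)$, $\bm u=(x_1,\ldots,x_h)$, $\yy=(Y_1,\ldots,Y_h)$ and $H_\vartheta=\av\T G_h(2h)\av/(2\sigma^2)$. On a small ball around the true value $\vartheta_0$, Lemma~\ref{lem:coercive} gives
\[
H_\vartheta\ge c\|\bm u\|^2,\qquad H_\vartheta+\|\nabla_\vartheta H_\vartheta\|\le C(\|\bm u\|^2+\|\yy\|^2).
\]
So the backcast density $q_\vartheta(\bm u\mid\yy)$ is at most $C\exp(C\|\yy\|^2-c\|\bm u\|^2)$, and its second moment is at most $C(1+\|\yy\|^2)$. It follows that $\int\|\nabla_\vartheta q_\vartheta\|\,d\bm u\le C(1+\|\yy\|^2)$ on the ball. Given the data, the two backcast laws are thus at total variation distance at most
\[
C(1+\|\yy\|^2)\min\big(1,\|\hat\vartheta-\vartheta_0\|\big).
\]
The Yule--Walker estimate $\hat\vartheta$ is almost surely causal. Near the truth it is a smooth function of $h+1$ sample autocovariances, whose mean squared errors are $O(1/n)$. Taking expectations and using the Cauchy--Schwarz inequality gives $C/\sqrt n$.
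\end{proof}

\subsection{Proof of Theorem~\ref{thm:durbin}}

Take $\sigma=1$. Let $\ell=\lceil C_0\log n\rceil$ and $m_0=2\ell+q$, and let $a$ be the power series of $1/\theta$ truncated at degree $\ell$. Choose $C_0$ so large that the coefficients of $a\theta-1$, and those of $\theta^{-2}$ beyond degree $\ell$, have absolute sum at most $n^{-3}$. For large $n$, the polynomial $a$ is then causal, and the coefficients of $a$ and of $1/a$ have bounded absolute sums. Let $P_n$ be the law of the data, and let $Q_n$ be the law \eqref{eq:Q} with $h=\ell$ and $t=n$.

\begin{lemma}[Contiguity]\label{lem:contig}
The Kullback--Leibler divergence $\mathsf{KL}(P_n\|Q_n)$ is bounded. Hence $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$.
\end{lemma}

\begin{proof}
Put $w_s=\av\T\xx_\ell(s)$ for $s\le n$. The map $x\mapsto w$ has Jacobian one, and
\[
\av\T G_\ell(n)\av=\|w\|^2+V,\qquad V=\sum_{k=1}^\ell v_k\tau_k,\qquad |v_k|\le C\varrho^k,
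\]
for some $\varrho<1$. Let $P^0_n$ be the law under which $w$ is standard normal, and let $Z$ be the expectation of $e^{-V/2}$ under $P_n^0$. Then
\[
\mathsf{KL}(P_n\|Q_n)=\mathsf{KL}(P_n\|P_n^0)+\tfrac12\Ex_{P_n}V+\log Z .
\]
Under $P_n$ and given $W_{1-q},\ldots,W_0$, we have $w=J\,(W_1,\ldots,W_n)\T+\bm\xi$. Here $J$ is unit lower triangular, $\|J-I\|\le n^{-3}$, and $\Ex\|\bm\xi\|^2\le C$. By convexity, the first term is bounded. The second is bounded by Lemma~\ref{lem:coercive}.

It remains to bound $Z$. Lemma~\ref{lem:coercive} gives $\|w\|^2+V\ge c_1\|w\|^2$ for some $c_1\in(0,1]$, and $|\tau_k|\le C\sum_{s\le2k}w_s^2$. Split $V=V_1+V_2$ into the terms with $k\le K$ and $k>K$. Then $V_1$ depends only on $w'=(w_1,\ldots,w_{2K})$, and $|V_2|\le\sum_s\epsilon_sw_s^2$ with $\sum_s\epsilon_s\le C\sum_{k>K}k\varrho^k$. Fix $K$ so that this sum is at most $c_1/4$. Letting the coordinates outside $w'$ tend to zero shows that $\|w'\|^2+V_1\ge\frac34c_1\|w'\|^2$ almost everywhere. Therefore
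\[
\|w\|^2+V\ge\frac{c_1}2\|w'\|^2+\sum_{s>2K}(1-\epsilon_s)w_s^2,
\]
and $Z\le(2/c_1)^K\prod_s(1-\epsilon_s)^{-1/2}\le C$. The last claim follows from the inequality $P_n(A)\log(1/Q_n(A))\le\mathsf{KL}(P_n\|Q_n)+\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:durbin}]
\emph{Step 1: the order $m_0$.} This step is the classical computation. Write $\tilde O_P$ for $O_P$ up to powers of $\log n$, and use the $L^2$ inner product of the unit circle with normalized measure.

Uniformly in $k\le m_0$, the matrix $G_k(n)/n$ is within $\tilde O_P(1/n)$ of the sample autocovariance matrix. It is within $\tilde O_P(n^{-1/2})$ of the true one, whose spectrum lies in a fixed compact subset of $(0,\infty)$. On such matrices, $\kappa(G)=-(G^{-1})_{0k}/\sqrt{(G^{-1})_{00}(G^{-1})_{kk}}$ is Lipschitz. The true $\mathsf{PACF}$ decays geometrically \cite{Takemura}, so $\sum_{k\le m_0}|\kappa_k|=O_P(1)$. By \eqref{eq:levinson}, $\sup_{|z|=1}|\Phi_\ell|=O_P(1)$, and $\Phi_{m_0}$ is within $\tilde O_P(1/n)$ of the Yule--Walker polynomial.

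Let $g_j=n^{-1}\sum_{t=1}^{n-j}W_tW_{t+j}$ and $g=\sum_{j=1}^{m_0+q}g_jz^j$. Let $\mathcal V$ be the span of $z^j\theta$ for $1\le j\le m_0$, and $\mathcal U$ the span of $z^j/\theta$ for $1\le j\le q$. Up to $\tilde O_P(1/n)$, the product $\theta\Phi_{m_0}$ minimizes the Toeplitz form $(g_{|i-j|})=I+\tilde O_P(n^{-1/2})$ over $\theta+\mathcal V$. This affine space passes within $n^{-3}$ of the constant $1$. Linearizing this problem and then \eqref{eq:durbin}, and writing $\Pi$ for orthogonal projection, we get
\[
\theta\Phi_{m_0}=1-\Pi_{\mathcal V}g+\tilde O_P(1/n),\qquad
\sum_{j=1}^q\big(\hat\theta^{(m_0)}_j-\theta_j\big)\frac{z^j}{\theta}=\Pi_{\mathcal U}\Pi_{\mathcal V}g+\tilde O_P(1/n).
\]
Each $z^j/\theta=z^j\theta\cdot\theta^{-2}$ is within $O(n^{-3})$ of $\mathcal V$. Hence
\[
\hat{\bm\theta}^{(m_0)}-\bm\theta=\mathcal I^{-1}\big(\langle z^j/\theta,g\rangle\big)_{j\le q}+o_P(n^{-1/2}).
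\]
The variables $\sqrt n\,g_j$, $j\ge1$, are uncorrelated, have variance at most one, and converge jointly to independent standard normals. This proves the theorem for $m=m_0$.

\emph{Step 2: higher orders.} Let $u_j^{(k)}$ and $s_j^{(k)}$ be the coefficients of $z^j$ in $|\Phi_k|^2$ and $\Phi_k^2$ on the unit circle. By \eqref{eq:levinson},
\begin{align*}
u_j^{(k)}&=(1+\kappa_k^2)\,u_j^{(k-1)}-\kappa_k\big(s_{k+j}^{(k-1)}+s_{k-j}^{(k-1)}\big),\\
s_j^{(k)}&=s_j^{(k-1)}-2\kappa_k\,u_{j-k}^{(k-1)}+\kappa_k^2\,s_{2k-j}^{(k-1)}.
\end{align*}
Work under $Q_n$, conditionally on $\Phi_\ell$, and suppose that $\sup_{|z|=1}|\Phi_\ell|\le A$. Then the sequences $u^{(\ell)}$ and $s^{(\ell)}$ have Euclidean norm at most $A^2$. By Lemma~\ref{lem:tilt}, the $\kappa_k$ with $\ell<k\le M$ are independent and symmetric, with $\Ex\kappa_k^2\le C/n$ and $\Ex\kappa_k^4\le C/n^2$.

Put $\pi_k=\prod_{\ell<i\le k}(1+\kappa_i^2)$, and replace $\kappa_k$ by zero once $\pi_{k-1}>2$. This changes the sequence with probability $O(M/n)$ and ensures that $1\le\pi_k\le4$. By symmetry, $U_j^{(k)}=u_j^{(k)}/\pi_k$ is a martingale in $k$. Let $\epsilon_U$ and $\epsilon_s$ be the largest $L^2$ norms of $U_j^{(k)}-u_j^{(\ell)}$ and of $s_j^{(k)}-s_j^{(\ell)}$, over all $j$ and all $\ell\le k\le M$. Sum the two recursions, using orthogonality for the terms that are odd in $\kappa_k$ and the triangle inequality for the last term. This gives
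\begin{align*}
\epsilon_U&\le Cn^{-1/2}\big(A^2+\sqrt M\,\epsilon_s\big),\\
\epsilon_s&\le Cn^{-1/2}\big(A^2+\sqrt M\,\epsilon_U\big)+Cn^{-1}\big(\sqrt M\,A^2+M\epsilon_s\big).
\end{align*}
Since $M=o(n)$, we conclude that $\epsilon_s\le CA^2/\sqrt n$ for large $n$.

For $k>m_0$ and $0\le j\le q$, we have $s^{(\ell)}_{k\pm j}=0$. So the increment of $U_j$ at step $k$ has second moment at most $CA^4/n^2$. By Doob's inequality,
\[
\Ex\max_{m_0\le k\le M}\big|U_j^{(k)}-U_j^{(m_0)}\big|^2\le CA^4M/n^2=o(1/n).
\]
By Lemma~\ref{lem:contig} and the tightness of $\sup|\Phi_\ell|$, the maximum of $|U_j^{(k)}-U_j^{(m_0)}|$ is $o_P(n^{-1/2})$ under $P_n$ too.

The estimator \eqref{eq:durbin} solves the Yule--Walker equations with autocovariances $u_0^{(m)},\ldots,u_q^{(m)}$, and it is unchanged when these are divided by $\pi_m$. It is a smooth function of them near the coefficients of $|\theta|^{-2}$, to which $U^{(m_0)}$ converges in probability by Step~1. Hence
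\[
\max_{m_0\le m\le M}\big\|\hat{\bm\theta}^{(m)}-\hat{\bm\theta}^{(m_0)}\big\|=o_P(n^{-1/2}),
\]
and the theorem holds with $C_\theta=3C_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vector}}

For a matrix $A$ of full column rank, write $[A]=A(A\T A)^{-1/2}$. We use the following fact. Let $W$ be a random $d\times r$ matrix of rank $r$ whose law is invariant under orthogonal maps of $\R^d$. Let $\mathcal E$ be a fixed subspace of codimension at least $r$, and let $W'$ be the projection of $W$ orthogonal to $\mathcal E$. Then $[W']$ is a uniform orthonormal $r$-frame in $\mathcal E^\perp$, independent of the projection of $W$ on $\mathcal E$. This follows from invariance under the maps that fix $\mathcal E$ pointwise.

\begin{proof}
Put $t_k=k(r+1)$. The block versions of (S) and (T) hold. The matrix $G_k(t_k)$ is positive semidefinite with nullity $r$. As in Proposition~\ref{pro:basic}(a), each further observation almost surely lowers the nullity by one. So $G_k(t)\succ0$ for $t\ge t_{k+1}-1$, and the construction is well posed by induction.

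For $t\ge t_{k+1}-1$, take $X_0,\ldots,X_k$ and $e$ as in Definition~\ref{def:G}, where each $X_i$ now has $r$ columns. Put $b_k(t)=[X_k']\T[e']$, where the primes denote projection orthogonal to $X_0,\ldots,X_{k-1}$. We show by induction on $t\ge r$ that the entries of $(G_0,b_0,K_1,b_1,\ldots)(t)$ are independent, that $K_k(t)$ has the stated law with $n=t$, and that $b_k(t)$ is distributed as a row of a uniform $r$-frame in dimension $t-k-kr$. For the first two entries, this is the polar decomposition of a Gaussian matrix.

Define $\mathcal H_k$ as in the proof of Theorem~\ref{thm:exact}. The argument of Lemma~\ref{lem:recon}(a), with invertible affine maps, shows that $\mathcal H_k$ determines $G_{k-1}(t-1)$ and $\xx_{k-1}(t)$. Hence it determines all entries at time $t$ before $K_k(t)$. If $t=t_k$, then $K_k(t)=O_k$ is independent of them and has the stated law.

Let $t>t_k$, and put $d=t-k-(k-1)r\ge r+1$. Project $X_0,X_k,e$ orthogonally to $X_1,\ldots,X_{k-1}$ and normalize the last, to get $U,W,e'$. The Gram matrix of $(U,e')$ and the matrix $B=W\T W$ are $\mathcal H_k$-measurable and nonsingular. Together with the pair $(b_{k-1}(t-1),K_k(t-1))$, they determine the Gram matrix of $(U,W,e')$.

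Given $\mathcal H_k$, compare this with a model in $\R^d$. In the model, $(U,e')$ is fixed with the right Gram matrix, and $W=\Omega B^{1/2}$ for a uniform $r$-frame $\Omega$. By the fact above with $\mathcal E=\operatorname{span}(e')$, and by the induction hypothesis, the pair $(b_{k-1}(t-1),K_k(t-1))$ has the same law in the model as in the data. So the whole Gram matrix does too.

In the model, $K_k(t)=[U]\T\Omega$ is a corner of a Haar orthogonal matrix of size $d$. The vector $b_k(t)$ is defined exactly when $d\ge2r$. In that case the fact above with $\mathcal E=\operatorname{span}(U)$ shows that $b_k(t)$ is independent of $K_k(t)$, and is a row of a uniform $r$-frame in dimension $d-r$. These conditional laws do not depend on $\mathcal H_k$, which completes the induction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Anderson42} R.~L. Anderson. Distribution of the serial correlation coefficient. \emph{Ann. Math. Statist.}, 13:1--13, 1942.
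\bibitem{Anderson62} T.~W. Anderson. The choice of the degree of a polynomial regression as a multiple decision problem. \emph{Ann. Math. Statist.}, 33:255--265, 1962.
\bibitem{Berk} K.~N. Berk. Consistent autoregressive spectral estimates. \emph{Ann. Statist.}, 2:489--502, 1974.
\bibitem{Bhansali} R.~J. Bhansali. Autoregressive and window estimates of the inverse correlation function. \emph{Biometrika}, 67:551--566, 1980.
\bibitem{BoxJenkins} G.~E.~P. Box and G.~M. Jenkins. \emph{Time Series Analysis: Forecasting and Control}. Holden-Day, 1970.
\bibitem{BroersenWensink} P.~M.~T. Broersen and H.~E. Wensink. On finite sample theory for autoregressive model order selection. \emph{IEEE Trans. Signal Process.}, 41:194--204, 1993.
\bibitem{Daniels} H.~E. Daniels. The approximate distribution of serial correlation coefficients. \emph{Biometrika}, 43:169--185, 1956.
\bibitem{Dixon} W.~J. Dixon. Further contributions to the problem of serial correlation. \emph{Ann. Math. Statist.}, 15:119--144, 1944.
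\bibitem{DufourTorres} J.-M. Dufour and O.~Torr\`es. Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. \emph{J. Econometrics}, 99:255--289, 2000.
\bibitem{Durbin} J.~Durbin. Efficient estimation of parameters in moving-average models. \emph{Biometrika}, 46:306--316, 1959.
\bibitem{Rollage} A.~Eshragh, G.~Livingston, T.~McCarthy McCann and L.~Yerbury. Rollage: Efficient rolling average algorithm to estimate ARMA models for big time series data. arXiv:2103.09175, 2021.
\bibitem{Hannan} E.~J. Hannan. Exact tests for serial correlation. \emph{Biometrika}, 42:133--142, 1955.
\bibitem{IngWei} C.-K. Ing and C.-Z. Wei. On same-realization prediction in an infinite-order autoregressive process. \emph{J. Multivariate Anal.}, 85:130--155, 2003.
\bibitem{Jirak} M.~Jirak. Simultaneous confidence bands for Yule--Walker estimators and order selection. \emph{Ann. Statist.}, 40:494--528, 2012.
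\bibitem{Joe} H.~Joe. Generating random correlation matrices based on partial correlations. \emph{J. Multivariate Anal.}, 97:2177--2189, 2006.
\bibitem{KillipNenciu} R.~Killip and I.~Nenciu. Matrix models for circular ensembles. \emph{Int. Math. Res. Not.}, 2004(50):2665--2701, 2004.
\bibitem{LMF} D.~T.~L. Lee, M.~Morf and B.~Friedlander. Recursive least squares ladder estimation algorithms. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 29:627--641, 1981.
\bibitem{Leipnik} R.~B. Leipnik. Distribution of the serial correlation coefficient in a circularly correlated universe. \emph{Ann. Math. Statist.}, 18:80--87, 1947.
\bibitem{MannWald} H.~B. Mann and A.~Wald. On the statistical treatment of linear stochastic difference equations. \emph{Econometrica}, 11:173--220, 1943.
\bibitem{OConnellYor} N.~O'Connell and M.~Yor. Brownian analogues of Burke's theorem. \emph{Stochastic Process. Appl.}, 96:285--304, 2001.
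\bibitem{Ogawara} M.~Ogawara. A note on the test of serial correlation coefficients. \emph{Ann. Math. Statist.}, 22:115--118, 1951.
\bibitem{Takemura} A.~Takemura. Exponential decay rate of partial autocorrelation coefficients of ARMA and short-memory processes. arXiv:1511.07091, 2015.
\bibitem{Titchmarsh} E.~C. Titchmarsh. \emph{The Theory of Functions}. Oxford University Press, second edition, 1939.
\end{thebibliography}

\end{document}
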